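\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{{\bf E}}
\def\IZ{{\bf Z}}
\def\cL{{\cal L}}
\def\cM{{\cal M}}
\def\cD{{\cal D}}
\def\cE{{\cal E}}
\def\tmix{t_{\rm mix}}
\def\trel{t_{\rm rel}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}
\baselineskip=18pt

\begin{center}
\Large\bf
A Polynomial Speed-Up from Non-Reversibility

for Critical Two-Dimensional Ising Models
\end{center}

\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

Non-reversible Markov chain Monte Carlo (MCMC) algorithms aim to replace
diffusive exploration by directed motion~\cite{DHN,TCV}. Their value should be
judged against a well-tuned reversible competitor. Roberts and
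Rosenthal~\cite{RR} made this comparison for tempering in high dimensions. They
found that rejections keep reversing the direction of motion, so that the gain
is only 42\%. This raises a broader question. On a hard high-dimensional
target, can a non-reversible chain beat {\it every} reversible chain which uses
the same kind of moves, by more than a constant factor?

The classical test case is the two-dimensional Ising model at its critical
temperature. On a region of diameter $L$, local updates need about $L^z$ sweeps
to equilibrate, where $z$ is the dynamic critical exponent. For the usual
reversible dynamics, $z$ is finite~\cite{LS} and at least~2~\cite{MSW}, and is
numerically about $2.17$~\cite{NB}. Non-reversibility lowers the corresponding
exponent of the mean-field Ising model~\cite{TCV,BR}, and appears to do so for
some continuous spins~\cite{NMKH}. It also helps the planar Ising model when the
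temperature tends to zero with $L$~\cite{DSS}. However, simulations of lifted
algorithms for critical lattice Ising models have shown only constant-factor
gains~\cite{FW,worm}, and the review~\cite{Vucelja} reports an unsuccessful
search for a substantially faster one in two dimensions.

In this paper, we construct explicit nearest-neighbour spin-flip chains, with
bounded rates, which have critical Ising models as their exact stationary
distributions and which mix in time $O(L\log L)$. For the same targets, every
reversible local chain needs time at least of order $L^2/\log^2L$, and every
local chain needs time at least of order $L/\log L$. Thus non-reversibility
lowers the exponent from $z\ge2$ to $z=1$, and this is the best possible. We know
of no earlier local Markov chain which has been proved to achieve $z<2$ for a
critical planar Ising model.

We treat two targets. The first is a square with free boundary, whose couplings
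vary from place to place along the critical line. It needs no auxiliary
variables. The second is the ordinary homogeneous critical model on an infinite
strip, observed in a square window. It needs about 25\% extra spins. We do not
obtain the result for the homogeneous model on a torus or a finite box, and we
do not claim to improve on non-local methods such as cluster algorithms.

We begin (Section~\ref{sec-model}) with a chain in which each spin looks only at
its neighbours in the preceding row, and give conditions under which it
converges quickly to an Ising measure (Theorem~\ref{generalthm}). Next, we solve
these conditions (Section~\ref{sec-rescale}) by spacing the lattice unevenly.
This gives (Section~\ref{sec-ising}) the two samplers (Theorems~\ref{squarethm}
and~\ref{stripthm}). Combined with lower bounds (Theorem~\ref{lowerthm}), they
show a speed-up of order at least $L/\log^3L$ (Corollary~\ref{speedcor}). The
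change of exponent persists even if the flip rates are within 1\% of reversible
ones (Corollary~\ref{weakcor}).

\section{A Directed Spin-Flip Markov Chain}
\label{sec-model}

All our chains are irreducible and run in continuous time on finite sets. For
such a chain, with semigroup $P_t$ and stationary distribution $\pi$, the mixing
time $\tmix$ is the first $t$ at which the total variation distance to $\pi$ is
at most $1/4$ from every starting state. The relaxation time $\trel$ is the first
$t$ such that $\|P_th\|\le e^{-1}\|h\|$ for all mean-zero $h\in L^2(\pi)$. The
spectral gap is the smallest real part of a non-zero eigenvalue of minus the
generator. For reversible chains, $\trel$ is the inverse of the gap. In general,
interpolation between $L^1$ and $L^\infty$ gives $\trel\le5\,\tmix$, and the
asymptotic variance of the time average of any $h$ is at most
$4\,\trel\,{\rm Var}_\pi(h)$.

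Let $n_1,\ldots,n_R$ be positive integers with $n_1=n_R=1$ and
$|n_{k+1}-n_k|=1$. The corresponding {\it ladder} has $R$ rows, where row $k$
consists of the sites $(j,k)$ for $j=1-n_k,\,3-n_k,\ldots,n_k-1$. We draw an edge
$u\to v$ whenever $u=(j,k)$ and $v=(j\pm1,k+1)$ are both sites, and then call $u$
a parent of $v$, and $v$ a child of $u$. So, a ladder is a piece of $\IZ^2$
turned through $45^\circ$ (see Figure~1). Two consecutive sites in a row have
exactly one common parent and one common child.
$$
\begin{array}{ccccccccc}
&&&&\bullet\\
&&&\swarrow&&\searrow\\
&&\bullet&&&&\bullet\\
&\swarrow&&\searrow&&\swarrow&&\searrow\\
\bullet&&&&\bullet&&&&\bullet\\
&\searrow&&\swarrow&&\searrow&&\swarrow\\
&&\bullet&&&&\bullet\\
&&&\searrow&&\swarrow\\
&&&&\bullet
\end{array}
$$
\centerline{\bf Figure 1: The $3\times3$ square as a ladder, with row 1 at the top.}
\medskip

Give each edge a coupling $K_{uv}>0$, and write $T_{uv}=\tanh(2K_{uv})$. The Ising
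measure on spins $\sigma_v=\pm1$ is
$$
\pi(\sigma)\ \propto\ \exp\Big(\sum_{u\to v}K_{uv}\,\sigma_u\sigma_v\Big)\,.
$$
Let $\sigma^v$ denote $\sigma$ with the spin at $v$ flipped. Given positive
numbers $r_1,\ldots,r_{R+1}$, the {\it directed chain} flips the spin at a site
$v$ in row $k$ at rate
\begin{equation}\label{rates}
c_v(\sigma)\ =\ r_k\prod_{u:\,u\to v}\big(1-T_{uv}\,\sigma_u\sigma_v\big)\,.
\end{equation}
The usual reversible heat-bath rate is instead
$g_v(\sigma)=\pi(\sigma^v)/[\pi(\sigma)+\pi(\sigma^v)]$.

We call the ladder {\it balanced} if two conditions hold. First, for every site
$v$, with $k$ its row,
\begin{equation}\label{sitebal}
r_k\prod_{u:\,u\to v}\sech(2K_{uv})
\ =\ r_{k+1}\prod_{w:\,v\to w}\sech(2K_{vw})\,.
\end{equation}
Second, for consecutive sites $v,v'$ in row $k$, with common parent $p$ and common
child $q$,
\begin{equation}\label{facebal}
r_k\,T_{pv}\,T_{pv'}\ =\ r_{k+1}\,T_{vq}\,T_{v'q}\,.
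\end{equation}
We will also assume that
\begin{equation}\label{regular}
T_{uv}\,T_{u'v}\ \le\ 2/3
\qquad\hbox{whenever $v$ has two parents $u,u'$.}
\end{equation}

For $v$ in row $k$, put $\gamma_v=2r_k/3$, and let $\xi_v$ be independent
exponential random variables with rates $\gamma_v$. Define
$$
\Theta\ =\ \E\Big[\max_\Gamma\,\sum_{v\in\Gamma}\xi_v\Big]\,,
$$
where $\Gamma$ ranges over the directed paths from row 1 to row $R$. The following
result is proved in Section~\ref{sec-proof}.

\begin{theorem}\label{generalthm}
Consider a balanced ladder satisfying~\eqref{regular}. Then:
\hfil\break{\bf(i)} The directed chain has stationary distribution $\pi$.
\hfil\break{\bf(ii)} It has $\tmix\le4\Theta$. Also, if
$c_v(\sigma)+c_v(\sigma^v)\ge\gamma$ for all $v$ and $\sigma$, then its spectral
gap is at least $\gamma$.
\hfil\break{\bf(iii)} For $0<\delta\le1$, the chain with flip rates
$r_kg_v+\delta c_v$ has stationary distribution $\pi$, and
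$\trel\le26\,\Theta/\delta^2$.
\end{theorem}

For constant couplings, the rates~\eqref{rates} are due to
K\"unsch~\cite{Kunsch}, who showed that they preserve the Ising measures on
$\IZ^2$; see also~\cite{GB}. There, or on a torus, every site has an endless line
of ancestors. On a ladder, all lines start from one site, and the first $k$ rows
form a Markov chain by themselves for each $k$. Hence the starting state is
forgotten row by row. This layered structure is familiar from intertwining
constructions~\cite{DF,BF}. The difficulty is to make it compatible with a
critical Ising measure.

The balance conditions also explain how the limitation in~\cite{RR} is avoided.
The chain studied there steps forwards, steps backwards, or reverses its
momentum, with probabilities $A$, $B$ and $C$, and has limiting volatility
$(A-B)^2/C+A+B$. On any ladder we could similarly attach a momentum to our chain,
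using the rates $c_v$ in one direction and
\begin{equation}\label{reversed}
c_v^*(\sigma)\ =\ \pi(\sigma^v)\,c_v(\sigma^v)\,/\,\pi(\sigma)
\end{equation}
in the other. As in~\cite{TCV}, the momentum must then reverse at a rate given by
the positive or negative part of $\sum_v(c_v^*-c_v)$. Balance makes this sum
vanish identically, so it corresponds to $C=0$.

\section{Rescaling Space and Coupling Constants}
\label{sec-rescale}

The Ising model on $\IZ^2$ with horizontal coupling $K$ and vertical coupling
$K'$ is critical when $\sinh(2K)\sinh(2K')=1$. The homogeneous critical coupling
$K_c$ has $\sinh(2K_c)=1$. The other critical pairs correspond to rectangular
meshes, with $\sinh(2K)$ equal to the ratio of the vertical to the horizontal
spacing. We shall let these spacings depend on position.

For $\theta>0$, let $s(x)=\sin(2\theta x)$. Place sites at points $(x,y)$ with odd
positive coordinates, with edges from $(x,y)$ to $(x+2,y)$ and $(x,y+2)$, so that
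row $k$ is $\{x+y=2k\}$. To the edge with midpoint $(x,y)$, assign the coupling
\begin{equation}\label{couplings}
\sinh(2K)\ =\
\begin{cases}
\sqrt{s(x)/s(y)}&\hbox{if it is horizontal,}\\
\sqrt{s(y)/s(x)}&\hbox{if it is vertical.}
\end{cases}
\end{equation}
These are the critical weights for a mesh with spacings $s(x)^{-1/2}$ and
$s(y)^{-1/2}$. Also, set
\begin{equation}\label{rowrates}
r_k\ =\ 2\sin\big((2k-1)\theta\big)\,.
\end{equation}
For each $L\ge2$, we use these formulae to build two ladders.

The {\it graded square} has $\theta=\pi/(4L)$, and consists of the $L^2$ sites with
$0<x,y<2L$. As $L\to\infty$, its couplings near any macroscopic interior point
converge to a critical pair. On both diagonals that pair is $(K_c,K_c)$.

The {\it capped strip} has $\theta=\pi/(4L-2)$. Its first $L$ rows are the sites
with $x+y\le2L$, with~\eqref{couplings} and~\eqref{rowrates}. The edges entering
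row $L$ have midpoints on the line $x+y=2L-1$, where $s(x)=s(y)$. Hence they all
have coupling $K_c$, and $r_L=2$. We continue with $2m$ more rows, alternately of
$L-1$ and $L$ sites, with couplings $K_c$ and $r_k=2$. We finish with the mirror
image of the first $L-1$ rows, so that the whole ladder is symmetric and
$r_{R+2-k}=r_k$. Rows $L,\ldots,L+2m$ form the {\it window}. Unless stated
otherwise, $m=L-1$.

\begin{proposition}\label{balprop}
The graded square, and the capped strip for any $m\ge0$, are balanced and
satisfy~\eqref{regular}. Also, $n_k/L\le r_k\le2$ and $r_{k+1}\le3r_k$ for
$1\le k\le R$.
\end{proposition}

\begin{proof}
Consider first any row of the graded square, or one of the first $L-1$ rows of the
capped strip. Let
$$
F(x,y)\ =\ s(x)+s(y)\ =\ 2\sin\big(\theta(x+y)\big)\cos\big(\theta(x-y)\big)\,.
$$
The midpoint of an edge has one even and one odd coordinate,
and~\eqref{couplings} says that
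$$
\tanh^2(2K)={s(\hbox{even coordinate})\over F}\,,\qquad
\sech^2(2K)={s(\hbox{odd coordinate})\over F}\,.
$$
For an edge which is missing at the boundary, $s$ vanishes at the even coordinate.
So the second formula gives 1, and such edges may be included in~\eqref{sitebal}.

Now let $(x,y)$, with $x+y=2k$, be either a site (both coordinates odd) or the point
midway between two consecutive sites (both even). The edges on the left side
of~\eqref{sitebal} or~\eqref{facebal}, respectively, have midpoints $(x-1,y)$ and
$(x,y-1)$. Those on the right side have midpoints $(x+1,y)$ and $(x,y+1)$. In both
cases, the squares of the two sides are
$$
{r_k^2\,s(x)\,s(y)\over F(x-1,y)\,F(x,y-1)}
\qquad\hbox{and}\qquad
{r_{k+1}^2\,s(x)\,s(y)\over F(x+1,y)\,F(x,y+1)}\,.
$$
By~\eqref{rowrates} and the product form of $F$, each of these equals
\begin{equation}\label{common}
{s(x)\,s(y)\over\cos\big(\theta(x-y-1)\big)\cos\big(\theta(x-y+1)\big)}\,.
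\end{equation}
This proves balance in these rows. In a row of the window, the two neighbouring
rows have equal size, all adjacent couplings are $K_c$, and $r_k=r_{k+1}$, so
balance is immediate. In the remaining rows it follows by reflection.

Next, suppose two edges have $\sinh(2K)=S$ and $\sinh(2K')=S'$. Since
$\cosh(2K)\cosh(2K')\ge1+SS'$, we have $\tanh(2K)\tanh(2K')\le SS'/(1+SS')$. So
for~\eqref{regular} it suffices that $SS'\le2$. In the window, $SS'=1$. For the two
edges entering, or the two leaving, a site $(x,y)$ as above,
$$
(SS')^2\ =\ {s(x\mp1)\,s(y\mp1)\over s(x)\,s(y)}\ \le\ 4\,,
$$
because $s(x-1)$ and $s(x+1)$ are non-negative with sum $2\cos(2\theta)\,s(x)$. The
bound for leaving edges covers the mirror-image rows.

Finally, for $k\le L$, the bound $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives
$r_k\ge(2k-1)/L$. Both ladders have $r_{R+2-k}=r_k$, so $r_k\ge n_k/L$ throughout.
Since $(\sin t)/t$ is decreasing, $r_{k+1}/r_k\le(2k+1)/(2k-1)\le3$ for $k<L$,
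while $r_{k+1}\le r_k$ for $k\ge L$.
\end{proof}

\begin{proposition}\label{timeprop}
For the graded square and the capped strip, $\Theta\le105\,L\log L$.
\end{proposition}

\begin{proof}
Split the rows into blocks of consecutive rows. The window, if present, is one
block. In the widening part and in the narrowing part, group the rows according to
$\lfloor\log_2n_k\rfloor$. There are at most $2\log_2L+3\le5\log_2L$ blocks. For
each block there is an integer $\ell\ge1$ such that the block has at most $3\ell$
rows, each with between $\ell$ and $2\ell$ sites.

At most $2\ell\,2^{3\ell}\le2^{4\ell}$ directed paths cross such a block. Within
it, $\eta:=\ell/(3L)\le\gamma_v/2$ by Proposition~\ref{balprop}, so
$\E[e^{\eta\xi_v}]\le2$. By Jensen's inequality, the expected maximum of
$\sum\xi_v$ over these paths is at most
$$
\eta^{-1}\log\big(2^{4\ell}\,2^{3\ell}\big)\ =\ 21\,L\log2\,.
$$
Summing over the blocks gives the result.
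\end{proof}

\section{Application to Critical Ising Models}
\label{sec-ising}

On both ladders, each flip rate~\eqref{rates} is at most 8, and depends on at most
two neighbouring spins. So one unit of time costs a bounded number of sweeps. Write
$\pi_L$ for the Ising measure on the graded square.

\begin{theorem}\label{squarethm}
The directed chain on the graded square has stationary distribution $\pi_L$. Its
spectral gap is exactly $4\sin(\pi/(4L))$, and $\tmix\le420\,L\log L$.
\end{theorem}

\begin{proof}
By Theorem~\ref{generalthm} and Propositions~\ref{balprop} and~\ref{timeprop}, only
the gap remains to be found. The spin in row 1 flips at the constant rate $r_1$, so
it is an eigenfunction, and the gap is at most $2r_1=4\sin\theta$.

Conversely, $c_v(\sigma)\,c_v(\sigma^v)$ is the square of the left side
of~\eqref{sitebal}, so it equals~\eqref{common}. The numerator there is at least
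$\sin^2(2\theta)$, and the denominator is
$\cos^2(\theta(x-y))-\sin^2\theta\le\cos^2\theta$. Hence
$$
c_v(\sigma)+c_v(\sigma^v)\ \ge\ 2\sqrt{c_v(\sigma)\,c_v(\sigma^v)}
\ \ge\ 4\sin\theta\,,
$$
and Theorem~\ref{generalthm}(ii) applies.
\end{proof}

Now consider the homogeneous model, with coupling $K_c$ and free boundary, on the
infinite diagonal strip $\{i\in\IZ^2:|i_1-i_2|\le L-1\}$. It is the limit of the
models on long finite pieces of the strip. Let $\mu_L$ be the law of its spins in
the tilted square $\Lambda_L=\{i:|i_1|+|i_2|\le L-1\}$. The window of the capped
strip is a copy of $\Lambda_L$.

\begin{theorem}\label{stripthm}
The directed chain on the capped strip has $\tmix\le420\,L\log L$. In stationarity,
the spins in its window have distribution exactly $\mu_L$.
\end{theorem}

\begin{proof}
The mixing bound follows as before. For a configuration $\zeta$ of row $L$, let
$\psi(\zeta)$ be the Boltzmann weight of the first $L$ rows, summed over the spins
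in the first $L-1$ rows. Let $M$ be the transfer matrix of the homogeneous strip
from one row of $L$ sites to the next such row. It is symmetric, with positive
entries.

By Theorem~\ref{generalthm}(i), for any $m\ge0$ the stationary law of row $L$ is
proportional to $\psi(\zeta)\,(M^m\psi)(\zeta)$. But the first $L$ rows form an
irreducible chain whose rates do not involve $m$, so this law does not depend on
$m$. Comparing $m=0$ with $m=1$ shows that $M\psi$ is a multiple of $\psi$. Since
$\psi>0$, it is the Perron eigenvector of $M$.

The stationary law of the window is therefore proportional to its homogeneous
Boltzmann weight, times the Perron eigenvector at its first row and at its last
row. By the Perron--Frobenius theorem, this is also its law in the infinite strip.
\end{proof}

The rows after the window never influence it, so they need not be simulated. The
sampler then uses $L(L-1)/2$ auxiliary spins for the $L^2+(L-1)^2$ spins of
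$\Lambda_L$. In the interior of the window, it simply flips $\sigma_v$ at rate
$\exp(-2K_c\,\sigma_v(\sigma_u+\sigma_{u'}))$, where $u,u'$ are the parents of $v$.

To measure the gain fairly, we allow a wide class of competitors. Fix an integer
$\rho\ge1$ and a number $b>0$, and use graph distance on $\IZ^2$. A {\it local
sampler} is a chain with one finite-valued coordinate at each site of a finite subset
of $\IZ^2$. Its generator is a sum of Markov generators $\cL_v$, where $\cL_v$ has
total jump rate at most $b$, and reads and changes only coordinates within distance
$\rho$ of $v$. Its state space is any set of configurations which is closed under
these moves, and on which it is irreducible. Each spin of the target must be a
function of the coordinate at the same site, and these spins must have the target
distribution in stationarity. This permits block updates, site-dependent tuning, and
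any number of auxiliary variables. Our chains are local samplers with $\rho=1$ and
$b=8$.

\begin{theorem}\label{lowerthm}
There is $c=c(\rho,b)>0$ such that for all sufficiently large $L$, and for either
target $\pi_L$ or $\mu_L$:
\hfil\break{\bf(i)} Every local sampler has $\trel\ge c\,L/\log L$.
\hfil\break{\bf(ii)} Every reversible local sampler has $\trel\ge c\,L^2/\log^2L$.
\end{theorem}

This is proved in Section~\ref{sec-lower}. Part (i) uses the standard finite speed
of propagation. Part (ii) uses the argument of Gosset and Huang~\cite{GH}, which was
applied to the Ising model on a torus in~\cite{MSW}. Since $\trel\le5\,\tmix$, we
conclude:

\begin{corollary}\label{speedcor}
For $\pi_L$ and for $\mu_L$, the directed chain is faster than every reversible local
sampler by a factor of order at least $L/\log^3L$, in both mixing time and relaxation
time. No local sampler is faster than the directed chain by more than a factor
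$O(\log^2L)$.
\end{corollary}

The directed chain is very far from reversible. However, a small amount of
non-reversibility already gives the same exponent:

\begin{corollary}\label{weakcor}
On either ladder, the reversible heat-bath chain with flip rates $r_kg_v$ has
$\trel\ge c\,L^2/\log^2L$ for large $L$. For any $0<\delta\le1$, its rates can be
multiplied by nearest-neighbour factors lying in $[1,\,1+16\delta]$, so that the
stationary distribution is unchanged and $\trel\le2730\,\delta^{-2}L\log L$.
\end{corollary}

\begin{proof}
By~\eqref{reversed}, $c_v(\sigma)/g_v(\sigma)=c_v(\sigma)+c_v^*(\sigma^v)$.
By~\eqref{rates} and formula~\eqref{starrates} below, this is at most
$4r_k+4r_{k+1}\le16r_k$. So the rates $r_kg_v+\delta c_v$ have the required form. The
bounds follow from Theorem~\ref{lowerthm}(ii), Theorem~\ref{generalthm}(iii), and
Proposition~\ref{timeprop}.
\end{proof}

\section{Two Numerical Checks}

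The smallest cases can be checked by hand, without using the dynamics.

The graded square with $L=2$ is a 4-cycle with $\sinh^2(2K)=\sqrt2$, so that
$t:=\tanh K\doteq0.4657$. The correlation of neighbouring spins on a 4-cycle is
$(t+t^3)/(1+t^4)\doteq0.5412$. Formula~\eqref{corner} below, which is derived from
stationarity of the directed chain, also gives $0.5412$.

In the capped strip with $L=3$, the two edges leaving row 1 have
$\cosh(2K)=\varphi$, the golden ratio. Summing out the first spin thus gives weights
in the ratio $\varphi:1$ to equal and unequal spins in row~2. The transfer matrix of
the homogeneous strip between rows of two sites, acting on such weights, is a multiple
of $\left(\begin{smallmatrix}7&4\\4&3\end{smallmatrix}\right)$. Its Perron eigenvector
is indeed $(\varphi,1)$, in agreement with Theorem~\ref{stripthm}.

\section{Proof of Theorem~\ref{generalthm}}
\label{sec-proof}

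Write $\cL$ for the generator of the directed chain, and $V$ for the set of sites.
Throughout, $k$ denotes the row of $v$.

\begin{proof}[Proof of Theorem~\ref{generalthm}(i)]
We have $1-T_{uv}\sigma_u\sigma_v=\sech(2K_{uv})\,e^{-2K_{uv}\sigma_u\sigma_v}$. Also,
$\pi(\sigma^v)/\pi(\sigma)$ is the product of the same exponentials over all edges
at~$v$. Hence~\eqref{reversed} and~\eqref{sitebal} give
\begin{equation}\label{starrates}
c_v^*(\sigma)\ =\ r_{k+1}\prod_{w:\,v\to w}\big(1-T_{vw}\,\sigma_v\sigma_w\big)\,.
\end{equation}
Stationarity means that $W:=\sum_vc_v^*-\sum_vc_v$ vanishes. Expand the products. An
edge $v\to w$ from row $k$ to row $k+1$ contributes $-r_{k+1}T_{vw}\sigma_v\sigma_w$
to each sum, so these terms cancel. Consecutive sites $v,v'$ in row $k$ contribute
$r_kT_{pv}T_{pv'}\sigma_v\sigma_{v'}$ to the first sum through their common parent,
and $r_{k+1}T_{vq}T_{v'q}\sigma_v\sigma_{v'}$ to the second through their common
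child. These cancel by~\eqref{facebal}. So $W$ is constant. By~\eqref{reversed} its
mean under $\pi$ is zero, whence $W=0$.
\end{proof}

Given the spins at the parents of $v$, let $c_v^+$ and $c_v^-$ be the rates at which
$\sigma_v$ flips to $+1$ and to $-1$. Their sum is $2r_k$ if $v$ has at most one
parent, and is $2r_k(1+T_{uv}T_{u'v}\sigma_u\sigma_{u'})$ otherwise.
By~\eqref{regular},
\begin{equation}\label{refresh}
\gamma_v\ \le\ c_v^++c_v^-\ \le\ 4r_k\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{generalthm}(ii)]
We run the chain from all starting states at once. Give each site $v$ an independent
Poisson process of points $(t,\alpha,\beta)$, of unit intensity on
$[0,\infty)\times[0,4r_k]\times[0,1]$. If $\alpha\le c_v^++c_v^-$ at time $t$, then set$\sigma_v$ to $+1$ if $\beta\le c_v^+/(c_v^++c_v^-)$, and to $-1$ otherwise. This
produces the rates~\eqref{rates}.

Let $\tau_v$ be the time of the first point at $v$ with $\alpha\le\gamma_v$ after time
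$\max_{u\to v}\tau_u$ (or after time 0, in row 1). The update rule uses only the
parents' spins. So, by induction on the rows, all copies agree at $v$ from time
$\tau_v$ onwards. The times $\tau_u$ of the parents depend only on the Poisson
processes of earlier rows. Hence the delays $\tau_v-\max_{u\to v}\tau_u$ are independent
exponentials with rates $\gamma_v$. Therefore $\tau=\max_v\tau_v$ has mean $\Theta$, and
the coupling inequality and Markov's inequality give $\tmix\le4\Theta$.

For the last claim, repeat the construction with every $\gamma_v$ replaced by $\gamma$.
Then $\tau$ is at most a sum of $|V|$ exponentials with rate $\gamma$. So the distance
to stationarity is at most a polynomial in $t$ times $e^{-\gamma t}$, and the gap is at
least $\gamma$.
\end{proof}

This coupling fails once heat-bath moves are added, since information can then travel
towards row 1. We replace it by an inequality for conditional expectations. Functions
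may now be complex-valued, and all expectations are under $\pi$. For $I\subseteq V$, let
$h_I=\E[h\mid\sigma_u,\,u\in I]$. Define
$$
\cD_v(h)={1\over2}\,\E\big[c_v\,|h(\sigma^v)-h(\sigma)|^2\big]\,,\qquad
\cE(h)=\sum_vr_k\,\|h-h_{V\setminus v}\|^2\,.
$$
By stationarity, $\cD(h):=\sum_v\cD_v(h)=-\re\langle h,\cL h\rangle$. Also, $\cE$ is the
Dirichlet form of the heat-bath chain with rates $r_kg_v$. Call $I$ {\it closed} if it
contains the parents of all its members.

\begin{lemma}\label{erosion}
For every mean-zero $h$, we have $\cE(h)\le3\,\cD(h)$, and
$$
\|h\|^2\ \le\ 2\,\Theta\,\max_{I\ {\rm closed}}\cD(h_I)\,.
$$
\end{lemma}

\begin{proof}
Let $I$ be closed and $v\in I$, and condition on the spins in $I\setminus v$. This fixes
$c_v^\pm$ and $\Delta=|h_I(\sigma^v)-h_I(\sigma)|$. If $a$ is the conditional probability
that $\sigma_v=+1$, then by~\eqref{refresh},
$$
\big(a\,c_v^-+(1-a)\,c_v^+\big)\Delta^2\ \ge\ \gamma_v\,a(1-a)\,\Delta^2\,.
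$$
Taking expectations,
\begin{equation}\label{onesite}
2\,\cD_v(h_I)\ \ge\ \gamma_v\,\|h_I-h_{I\setminus v}\|^2
\ =\ \gamma_v\big(\|h_I\|^2-\|h_{I\setminus v}\|^2\big)\,.
\end{equation}
Setting $I=V$ and summing over $v$ gives the first claim.

For the second, consider the Markov chain on closed sets which starts at $V$, and
removes each site $v$ at rate $\gamma_v$ once all its children have been removed. Its
time to reach the empty set is distributed as $\max_\Gamma\sum_{v\in\Gamma}\xi_v$, which
has mean $\Theta$. Over that time, $\|h_I\|^2$ decreases from $\|h\|^2$ to 0.
By~\eqref{onesite}, its mean rate of decrease in state $I$ is at most $2\cD(h_I)$. The
claim follows from Dynkin's formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generalthm}(iii)]
The generator $\cM$ is the heat-bath generator plus $\delta\cL$, so it preserves $\pi$.
Take $h$ with mean zero and $\omega$ real, and let $\phi=(-\cM^*-i\omega)h$.

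If $I$ is closed, then $\cL h_I$ depends only on the spins in $I$, so
$\langle h,\cL h_I\rangle=\langle h_I,\cL h_I\rangle$. Also $\langle h,h_I\rangle$ is real.
Hence
$$
\re\langle\phi,h_I\rangle\ =\ \delta\,\cD(h_I)+\re\cE(h,h_I)\,.
$$
The case $I=V$ gives $\cE(h)\le\|\phi\|\,\|h\|$. For any closed $I$, the first part of
Lemma~\ref{erosion} gives
$$
|\cE(h,h_I)|\ \le\ \sqrt{3\,\cE(h)\,\cD(h_I)}
\ \le\ {\delta\over2}\,\cD(h_I)+{3\over2\delta}\,\cE(h)\,.
$$
Therefore $\cD(h_I)\le(2/\delta+3/\delta^2)\|\phi\|\,\|h\|\le5\delta^{-2}\|\phi\|\,\|h\|$.
By the second part of the lemma,
$$
\|(-\cM^*-i\omega)h\|\ \ge\ \Psi\,\|h\|\,,
\qquad\hbox{where }\Psi=\delta^2/(10\,\Theta)\,.
$$

A theorem of Wei~\cite{Wei}, in finite dimensions, states that if
$\re\langle Hh,h\rangle\ge0$ and $\|(H-i\omega)h\|\ge\Psi\|h\|$ for all $h$ and all real
$\omega$, then $\|e^{-tH}\|\le e^{\pi/2-\Psi t}$. Apply this to $H=-\cM^*$ on the mean-zero
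functions, and take adjoints. We obtain $\trel\le(1+\pi/2)/\Psi\le26\,\Theta/\delta^2$.
\end{proof}

\section{Proof of Theorem~\ref{lowerthm}}
\label{sec-lower}

Under both targets, every spin has mean zero. The only other property we need is the
following.

\begin{lemma}\label{corrlemma}
For each of $\pi_L$ and $\mu_L$, there are sites $u,w$ at distance $L-1$ with
$\E[\sigma_u\sigma_w]\ge(eL)^{-2}$.
\end{lemma}

\begin{proof}
For $\pi_L$, write $\sigma_k$ for the spin at $(2k-1,1)$, where $1\le k\le L$. For $k\ge2$,
this site has just one parent, and the edge between them has $T_k^{-2}=1+s(1)/s(2k-2)$.
Then
$$
\cL(\sigma_1\sigma_k)\ =\ -2(r_1+r_k)\,\sigma_1\sigma_k+2r_kT_k\,\sigma_1\sigma_{k-1}\,.
$$
This has mean zero by stationarity. Solving the resulting recursion,
\begin{equation}\label{corner}
\E[\sigma_1\sigma_L]\ =\ \prod_{j=1}^{L-1}
\Big(1+{\sin\theta\over\sin((2j+1)\theta)}\Big)^{-1}
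\Big(1+{\sin(2\theta)\over\sin(4j\theta)}\Big)^{-1/2}.
\end{equation}
Since $\theta=\pi/(4L)$, the two ratios are at most $1/j$ and $1/j+1/(L-j)$, respectively.
So the product is at least $\exp(-2\sum_{j<L}1/j)\ge(eL)^{-2}$.

For $\mu_L$, let $\E_\Lambda$ refer to the critical model on $\Lambda_L$ with free boundary,
and let $\partial$ be the set of $4(L-1)$ sites at distance $L-1$ from 0. The Simon--Lieb
inequality~\cite{Simon,Lieb} states that for $v\notin\Lambda_L$,
$$
\E_{\IZ^2}[\sigma_0\sigma_v]\ \le\
\sum_{w\in\partial}\E_\Lambda[\sigma_0\sigma_w]\ \E_{\IZ^2}[\sigma_w\sigma_v]\,.
$$
If $\sum_{w\in\partial}\E_\Lambda[\sigma_0\sigma_w]<1$, then iteration would give exponential
decay of correlations on $\IZ^2$, whereas at $K_c$ they decay as a power of the
distance~\cite{Wu}. So $\E_\Lambda[\sigma_0\sigma_w]\ge1/(4L)$ for some $w\in\partial$. By
Griffiths' inequality, adding the remaining edges of the strip can only increase this
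correlation.
\end{proof}

Fix such sites $u,w$. Let $N=(8\rho+1)^2$, which bounds the number of sites within distance
$4\rho$ of any given site. Expectations now refer to the stationary distribution of the
sampler.

\begin{proof}[Proof of Theorem~\ref{lowerthm}(i)]
Drive each $\cL_v$ by its own marked Poisson clock of rate $b$. Given the starting state,
the spin at $u$ at time $t$ depends only on clock rings which lie on backward chains from
$u$. These are sequences of rings at decreasing times in $[0,t]$, the first within distance
$\rho$ of $u$, and each later one within distance $2\rho$ of the one before.

Let $n=\lfloor(L-2)/(4\rho)\rfloor$ and $t=n/(e^2Nb)$. The expected number of such chains
with $n$ rings is at most $(Nbt)^n/n!\le e^{-n}$. So, with probability at least $1-e^{-n}$,
the spin is unaffected by switching off all clocks more than $2\rho n$ from $u$. The same
holds for $w$, and the two remaining sets of clocks are disjoint, hence independent. Thus
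$|P_t(\sigma_u\sigma_w)-P_t\sigma_u\,P_t\sigma_w|\le8e^{-n}$ everywhere. Taking expectations,
and using the Cauchy--Schwarz inequality,
$$
(eL)^{-2}\ \le\ \E[\sigma_u\sigma_w]\ \le\ e^{-2\lfloor t/\trel\rfloor}+8e^{-n}\,.
$$
Since $n$ and $t$ are of order $L$, this forces $t/\trel=O(\log L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowerthm}(ii)]
Order the sites. Let $-H_v$ generate those transitions whose first changed coordinate is at
$v$. A transition and its reverse change the same coordinates, so $H_v$ is self-adjoint, with
$0\le H_v\le2Nb$. It reads and changes only coordinates within distance $2\rho$ of $v$. Let
$Q_v$ be the orthogonal projection onto its kernel, which is a polynomial in $H_v$. Then
$Q_v1=1$, and $Q_v$ commutes with $Q_{v'}$ when $v$ and $v'$ are more than $4\rho$ apart. If
$\lambda=1/\trel$ is the gap, then for mean-zero $h$,
$$
\sum_v\|h-Q_vh\|^2\ \ge\ {1\over2Nb}\sum_v\langle h,H_vh\rangle
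\ \ge\ {\lambda\over2Nb}\,\|h\|^2\,.
$$

Colour the sites with at most $N$ colours, so that sites of the same colour are more than
$4\rho$ apart. Let $D$ be the product of all the $Q_v$, taken colour by colour. The
detectability lemma~\cite{AAV} states that for any product $D$ of orthogonal projections $Q_v$,
each commuting with all but at most $N$ of the others,
$$
\sum_v\|Dh-Q_vDh\|^2\ \le\ N^2\big(\|h\|^2-\|Dh\|^2\big)\,.
$$
Hence, on mean-zero functions, $0\le D^*D\le1/(1+\epsilon)$, where $\epsilon=\lambda/(2N^3b)$.

Now evaluate $(D^*D)^j\sigma_w$ one colour at a time. A projection may be dropped if it commutes
with multiplication by $\sigma_w$ and with all the projections retained so far, since it can
then be moved to act on the constant 1. So only projections within distance $8\rho Nj$ of $w$
are retained. If $j\le n:=\lfloor(L-2-2\rho)/(8\rho N)\rfloor$, then these all commute with
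multiplication by $\sigma_u$. They also preserve expectations. Therefore
$$
\langle\sigma_u,(D^*D)^j\sigma_w\rangle\ =\ \E[\sigma_u\sigma_w]\,,\qquad0\le j\le n\,.
$$

Let $p(x)$ be the Chebyshev polynomial of degree $n$, evaluated at $2(1+\epsilon)x-1$. Then
$|p|\le1$ on $[0,1/(1+\epsilon)]$, while $p(1)\ge{1\over2}(1+2\sqrt\epsilon\,)^n$. Thus
$$
1\ \ge\ \langle\sigma_u,\,p(D^*D)\,\sigma_w\rangle\ =\ p(1)\,\E[\sigma_u\sigma_w]
\ \ge\ {(1+2\sqrt\epsilon\,)^n\over2e^2L^2}\,.
$$
Since $n$ is of order $L$, we obtain $\epsilon=O(\log^2L/L^2)$, and the result follows.
\end{proof}

\end{document}
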